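# Optimal Contraction Rates for Ring Formations under Non-Expansive Local Control: Roundness and Knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast $n$ robots can contract to a ring-shaped formation of free size when each senses $N$ neighbors on either side, $2\le N\le n/10$. We allow every static linear controller of norm at most one that keeps the target formations at rest and never increases the Euclidean distance to any of them. The rate is the one certified by partial contraction in the Euclidean metric; for symmetric gains it is the true convergence rate. We first consider planar rings, prescribed up to similarity, whose distances are comparable to distances along the ring. The optimal rate has order $N^4/(n^2(N+\delta)^2)$, where $\delta$ is the width, in robot spacings, of the thinnest annulus containing the target. Thus symmetric cyclic pursuit is order-optimal in this class on regular polygons, and its rate $(N/n)^2$ extends to no fixed curve other than the circle. We then consider rings sampled from a fixed $C^3$ space curve and prescribed up to translation and scale. Here the rate $(N/n)^2$ is attainable for an open set of curves, but every knot has rate $O((N/n)^{7/2})$. Each knot type has a representative that attains this bound, while knots in general position have optimal rate of order $(N/n)^4$.

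## I. Introduction

Robots that surround an object or hold a perimeter form a ring, in which each robot typically observes only a few others. Whether a control law for such a ring scales depends on how its convergence rate decays with the number of robots.

Cyclic pursuit [2] is a standard design for this task. Singh, Schmerling and Pavone [1], building on [3], studied a symmetric version with look-ahead horizon $N$. Using partial contraction [4], they gave conditions for convergence to regular polygons and to polyhedra assembled from them. They also bounded the error under disturbances by a multiple of the inverse contraction rate, and they listed the optimality of the controller as a topic for further work.

Later work treats much more general shapes. Complex Laplacians stabilize planar shapes up to similarity [5], and Fathian *et al.* [6] maximize their rate by a semidefinite program with a trace normalization. Li, Leus and Rajan [7] optimize affine formation controllers under a spectral norm constraint, and bound the rate of a network in terms of its clusters. Scaling laws in the number of robots are known for consensus-type problems [8]–[10]. To our knowledge, none of these works determines how the best rate for a formation of free size depends on its shape.

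Our objective is to do so for rings. We optimize the Euclidean contraction rate used in [1] over all local, non-expansive, static linear controllers of bounded norm, with arbitrary matrix gains on every link. Controllers with memory, or that allow transient expansion, are outside our scope.

We make three contributions. First, for planar rings satisfying a chord–arc condition, we prove matching bounds in $n$, $N$ and the out-of-roundness $\delta$. For fixed $N$, the best time constant has order $n^2$ on a circle and order $n^4$ on any other fixed curve, even a slightly eccentric ellipse. Second, for space curves with prescribed orientation, we construct controllers with time constant of order $n^2$ for an open set of curves. Third, we show that knotting prevents this. For $C^3$ knots the time constant is at least of order $n^{7/2}$, and this exponent is sharp in every knot type.

Several ingredients are classical. Our conserved flux is a discrete Wronskian. Our controllers add an indefinite form to a semidefinite penalty, as in prestress stability [11], and their analysis adapts Hurwitz's proof of the isoperimetric inequality [12]. Quadrisecants were used for a different lower bound on knots in [14].

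Section II collects background. Sections III and IV treat planar and spatial rings, Section V gives consequences, and Section VI concludes.

## II. Mathematical Preliminaries

### A. Notation

Robot indices are taken modulo $n$, and $|j-k|_n$ is cyclic distance. The Euclidean norm of $x$ restricted to a set $W$ of robots is $\|x\|_W$. For functions, integrals and $L^2$ norms are over one period. Inner products are conjugate-linear in the first argument.

We write $X\lesssim Y$ for $X\le CY$, and $X\asymp Y$ if also $Y\lesssim X$. The positive constants $c,C$ depend only on the parameter $\kappa$ below or, in Section IV, on the curve. They never depend on $n$, $N$ or the controller.

### B. Partial Contraction

Consider $\dot x=-Lx$, where $L$ vanishes on a subspace $\mathcal M$. Let the rows of $\bar V$ be an orthonormal basis of $\mathcal M^\perp$, and let $L_{\rm sym}=(L+L^T)/2$. The *contraction rate* [4], [1] is
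$$\Lambda(L):=\lambda_{\min}(\bar VL_{\rm sym}\bar V^T).$$
The distance to $\mathcal M$ decays at least at this exponential rate. For symmetric $L$, it is the exact worst-case rate.

### C. Quadrisecants and Petal Curves

By a knot we mean a nontrivially knotted closed curve. We use two results from knot theory. The first comes from Denne's thesis; see also [14].

**Theorem II.1 (Alternating Quadrisecants [13]).** *Every tame knot in $\mathbb R^3$ contains four distinct points that occur in the order $abcd$ along a line and in the order $acbd$ along the knot.*

**Theorem II.2 (Petal Curves [15]).** *Every tame knot type has a petal projection. That is, it is represented by a curve*
$$\theta\mapsto(\cos(k\theta)e^{i\theta},Z(\theta))\in\mathbb C\times\mathbb R,\qquad\theta\in\mathbb R/\pi\mathbb Z,$$
*where $k$ is odd and $Z$ is smooth, with distinct values at the $k$ zeros of $\cos k\theta$.*

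## III. Planar Formations

### A. Problem Setup

The robots obey $\dot x_j=u_j$ in a Euclidean space $E$. Throughout, $2\le N\le n/10$ and $\varepsilon:=N/n$. The target $p=(p_1,\dots,p_n)$ satisfies a chord–arc condition.

**Assumption 1 (Ring).** For some $\kappa>0$ and all $j,k$,
$$\kappa|j-k|_n\le|p_j-p_k|\le|j-k|_n .$$

The lemmas of this section are proved in the appendix.

### B. Formation Subspace

We use two settings, which match the degrees of freedom of the polygons and of the polyhedra in [1]:

- *planar:* $E=\mathbb C$, with scalars $\mathbb F=\mathbb C$;
- *spatial:* $E=\mathbb R^3=\mathbb C\times\mathbb R$, with scalars $\mathbb F=\mathbb R$.

Let $\mathbb A$ be the space of maps $F(z)=az+b$ with *slope* $a\in\mathbb F$ and $b\in E$. The formation subspace is $\mathcal M=\{F(p):F\in\mathbb A\}$, where $F(p)=(F(p_j))_j$. Statements in this section hold in both settings unless marked planar.

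**Definition III.1 (Admissible Controller).** A real-linear law $u=-Lx$ is *admissible* if

1. its blocks satisfy $L_{jk}=0$ for $|j-k|_n>N$;
2. $Lx=0$ for $x\in\mathcal M$;
3. $L_{\rm sym}\succeq0$;
4. $\|L\|\le1$.

The supremum of $\Lambda(L)$ over admissible $L$ is denoted by $\Lambda^*$.

Conditions 1 and 2 imply that only relative positions of neighbors are used. Condition 3 says that the distance to each point of $\mathcal M$ is nonincreasing, and it holds for every stable symmetric law. Condition 4 fixes the unit of time.

We may assume that $L$ is $\mathbb F$-linear and self-adjoint. Indeed, $L_{\rm sym}$ is semidefinite and its quadratic form $Q$ vanishes on $\mathcal M$, so $L_{\rm sym}$ is admissible with the same rate. In the planar setting, replacing $Q(x)$ by $(Q(x)+Q(ix))/2$ gives an admissible Hermitian form whose rate is no smaller. After this reduction,
$$\langle x,Lx\rangle\ge\Lambda(L)\operatorname{dist}(x,\mathcal M)^2\quad\text{for all }x.\tag{1}$$

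### C. The Flux of a Controller

Let $F_t(z):=z-p_t$. The next two lemmas reduce a controller to a single form on $\mathbb A$.

**Lemma III.2 (Conserved Flux).** *The form*
$$\Phi(G,F):=\sum_{\substack{j\le t<k\\k-j\le N}}\Big(\langle G(p_j),L_{jk}F(p_k)\rangle-\langle G(p_k),L_{kj}F(p_j)\rangle\Big)$$
*on $\mathbb A$ is skew-Hermitian and independent of $t$. For every constant map $b$ and every $t$, one has $|\Phi(b,F_t)|\lesssim N^2|b|$.*

Call $\mu\in\mathbb F^n$ *balanced* if $\sum\mu_t=0$ and $\sum\mu_tp_t=0$. For such $\mu$, set
$$x^\mu_j:=\sum_{1\le t\le j}\mu_tF_t(p_j),\qquad q(\mu):=\sum_{1\le s\le t\le n}\bar\mu_s\mu_t\Phi(F_s,F_t).$$
Thus $x^\mu$ is a closed ring made of pieces of target formations, whose slope changes by $\mu_t$ at robot $t$.

**Lemma III.3 (Energy and Flux).** *For balanced $\mu$,*
$$|\langle x^\mu,Lx^\mu\rangle-q(\mu)|\lesssim N^4\|\mu\|^2.\tag{2}$$
*Moreover,*
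$$n^3\Lambda(L)\lesssim\max_{s,t}|\Phi(F_s,F_t)|+N^4/n.\tag{3}$$

A rate above order $\varepsilon^4$ therefore requires flux. In the plane, the available flux is limited by the annulus width
$$\delta:=\inf_{o\in\mathbb C}\Big(\max_j|p_j-o|-\min_j|p_j-o|\Big)\le n/2.$$

**Lemma III.4 (Flux and Roundness).** *In the planar setting,*
$$\max_{s,t}|\Phi(F_s,F_t)|\lesssim\frac{nN^4}{(N+\delta)^2}.$$

### D. A Controller Based on Local Fits

Choose indices $t_0<\dots<t_K=t_0+n$ with gaps between $N/10$ and $N/2$, and extend them periodically. Let $W_i=\{t_i,\dots,t_{i+1}\}$ and $U_i=W_{i-1}\cup W_i$. Let $G_i(z)=a_iz+b_i$ minimize $\|x-F(p)\|_{W_i}$ over $F\in\mathbb A$. Define
$$B_i(x):=\min_{F\in\mathbb A}\|x-F(p)\|_{U_i}^2,\qquad B:=\sum_{i=1}^KB_i .$$

**Lemma III.5 (Baseline Rate).** *The symmetric matrix of $B/3$ is admissible and has rate $\gtrsim\varepsilon^4$.*

To create flux we add an area term. Write $z^h\in\mathbb C$ for the horizontal part of $z\in E$. A *profile* of the ring consists of a radius $R\asymp n$, a tolerance $\Delta\in[N,n]$, a period $\Theta\in\{\pi,2\pi\}$, a fixed real $C^1$ function $r$ with $r(\theta)e^{i\theta}$ $\Theta$-periodic, and angles $\theta_j$ such that
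$$\theta_{j+n}=\theta_j+\Theta,\quad\theta_{j+1}-\theta_j\asymp1/n,\quad|p_j^h-Rr(\theta_j)e^{i\theta_j}|\lesssim\Delta.$$
In the planar setting we require $r\equiv1$. Define
$$A(x):=\sum_{i=1}^K\operatorname{Im}\Big(\bar a_{i-1}a_i-R^{-2}\,\overline{b^h_{i-1}}\,b^h_i\Big),\qquad Q:=B+\frac{nN^4}{C_0\Delta^2}A.\tag{4}$$

**Lemma III.6 (Area Criterion).** *Fix a profile and $0<\chi\le1$. Suppose that all $\Theta$-periodic Lipschitz functions $a:\mathbb R\to\mathbb F$ and $\beta:\mathbb R\to\mathbb C$ satisfy*
$$\int\operatorname{Im}(\bar aa'-\bar\beta\beta')\ge c\chi\min_{\alpha\in\mathbb F}\|a-\alpha\|^2-C\big(\|v\|^2+\varepsilon^2\|a'\|^2\big),\tag{5}$$
*where $v:=\beta'+re^{i\theta}a'$. Then, for a suitable constant $C_0$, a constant multiple of $Q$ defines a symmetric admissible controller with rate $\gtrsim\chi N^4/(n^2\Delta^2)$.*

**Lemma III.7 (Round Rings).** *In the planar setting, assume $\delta+1\le\kappa^2n/20$. After a translation and possibly a reversal of the labels, the ring has a profile with $\Theta=2\pi$ and $\Delta=N+\delta$, and (5) holds with $\chi=1$.*

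Together these lemmas give the optimal planar rate.

**Theorem III.8 (Optimal Planar Rate).** *In the planar setting, under Assumption 1 and for $2\le N\le n/10$,*
$$\Lambda^*\asymp\frac{N^4}{n^2(N+\delta)^2}.$$
*The order is attained by a symmetric controller.*

*Proof.* The upper bound follows from (3), Lemma III.4 and $N+\delta\le n$. If $\delta+1\le\kappa^2n/20$, the lower bound follows from Lemmas III.6 and III.7. Otherwise $N+\delta\asymp n$, and Lemma III.5 suffices. ∎

**Remark III.9 (Only the Circle Is Fast).** Let $p_j=n\gamma(j/n)$ for a fixed closed chord–arc curve $\gamma$ of length one, parametrized by arclength. If $\gamma$ is not a circle, its annulus width is positive, so $\delta\asymp n$ for large $n$. Hence $\Lambda^*\asymp\varepsilon^4$. In general, the order $\varepsilon^2$ is attainable exactly when $\delta\lesssim N$.

**Remark III.10 (Optimality of Symmetric Cyclic Pursuit).** Take the controller of [1] with angles $m\pi/n$ and gains $1/(4N)$, and let $\psi(\theta)=N^{-1}\sum_{m=1}^N\cos m\theta$. Its horizontal and vertical eigenvalues are
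$$\tfrac12\big[\psi(\pi/n)-\psi((2l+1)\pi/n)\big],\qquad\tfrac12\big[1-\psi(2l\pi/n)\big].$$
The function $\psi$ decreases on $[0,\pi/N]$, is at most $1/2$ on $[\pi/N,\pi]$, and satisfies $\psi(3\pi/n)>1/2$. So the controller is admissible, and its smallest nonzero eigenvalues occur at $l=1$ and have order $\varepsilon^2$. Theorem III.8, applied to horizontal displacements, shows that no admissible controller for that polygon does better by more than a constant factor.

## IV. Spatial Formations

We now work in the spatial setting, with
$$p_j=n\gamma(j/n),$$
where $\gamma:\mathbb R/\mathbb Z\to\mathbb R^3$ is a fixed embedded $C^3$ curve of unit speed. Assumption 1 holds with $\kappa$ depending on $\gamma$. The flux is now real and skew-symmetric, so Lemma III.2 gives
$$|\Phi(F_s,F_t)|=|\Phi(p_t-p_s,F_t)|\lesssim nN^2.\tag{6}$$
By (3) and Lemma III.5, every such ring satisfies
$$\varepsilon^4\lesssim\Lambda^*\lesssim\varepsilon^2.\tag{7}$$

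### A. Curves with the Polygon Rate

We first rewrite (5) for real $a$. Put $\beta=(f+ig)e^{i\theta}$ and $v=(v_1+iv_2)e^{i\theta}$ with real $f,g,v_1,v_2$. Then
$$v_1=f'-g+ra',\qquad v_2=g'+f.\tag{8}$$
Let $D(g_1,g_2):=\int(g_1'g_2'-g_1g_2)$. Integration by parts shows that the left side of (5) equals
$$-\int(f^2+g^2+2fg')=D(g,g)-\|v_2\|^2.\tag{9}$$
Adding a constant to $\beta$ changes neither side of (5). We use this freedom to remove the harmonics $e^{\pm i\theta}$ from $g$.

**Theorem IV.1 (Fast Space Curves).** *Suppose that an orthogonal projection of $\gamma$ has the form $r(\theta(s))e^{i\theta(s)}$, where $\theta:\mathbb R/\mathbb Z\to\mathbb R/2\pi\mathbb Z$ is a diffeomorphism, $r>0$, and $\omega:=1/r$ satisfies $\int\omega'^2<\int\omega^2$. Then $\Lambda^*\asymp\varepsilon^2$.*

The hypothesis is open in the $C^1$ topology. It holds whenever some projection is a regular simple convex curve, since then $\omega+\omega''$ is nonnegative and not identically zero.

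*Proof.* Orient $\gamma$ so that $\theta$ increases. The angles $\theta(j/n)$ give a profile with $R=n$ and $\Delta=N$. By (7) and Lemma III.6, it suffices to prove (5) with $\chi=1$. From (8),
$$(a+\omega f)'=\omega'f+\omega g+\omega v_1.\tag{10}$$
Integrating and substituting $f=v_2-g'$ gives $|D(\omega,g)|\lesssim\|v\|$.

Let $\omega_0,g_0$ be the means of $\omega,g$, and let $\omega_*,g_*$ be their parts with frequencies $|k|\ge2$. On those frequencies, $D$ is equivalent to the squared $H^1$ norm. Put $D_*=D(g_*,g_*)$. The hypothesis says that $D(\omega_*,\omega_*)=2\pi\tau^2\omega_0^2$ with $0\le\tau<1$. Since $D(\omega,g)=D(\omega_*,g_*)-2\pi\omega_0g_0$, the Cauchy–Schwarz inequality gives
$$\sqrt{2\pi}\,|g_0|\le\tau D_*^{1/2}+C\|v\|.$$
Therefore $D(g,g)=D_*-2\pi g_0^2\ge cD_*-C\|v\|^2$. Also $\|f\|+\|g\|\lesssim D_*^{1/2}+\|v\|$, and by (10) the same bound holds for $\min_\alpha\|a-\alpha\|$. With (9), this proves (5). ∎

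### B. Knotted Curves

Let $\Gamma(s):=(1,\gamma(s))\in\mathbb R^4$. The flux defines a skew form on $\mathbb R^4$ by
$$\Omega((a,b),(a',b')):=\Phi(az-nb,\,a'z-nb'),$$
so that $\Phi(F_s,F_t)=\Omega(\Gamma(s/n),\Gamma(t/n))$. If $\gamma$ is not planar and $n$ is large, four of the vectors $\Gamma(t/n)$ form a uniformly well-conditioned basis. Then (6) gives $\|\Omega\|\lesssim nN^2$.

A *weighting* is a finitely supported function $\nu:\mathbb R/\mathbb Z\to\mathbb R$ with $\sum_s\nu_s\Gamma(s)=0$. Define
$$q_\Omega(\nu):=\sum_{s<t}\nu_s\nu_t\,\Omega(\Gamma(s),\Gamma(t)).$$
Moving the first support point $s$ to the end changes this sum by $2\nu_s^2\Omega(\Gamma(s),\Gamma(s))=0$. So the sum does not depend on where the circle is cut, and the same holds for $q(\mu)$.

The following lemma, proved in the appendix, turns weightings into bounds on the rate.

**Lemma IV.2 (Smoothing).** *Let $\gamma$ be nonplanar and let $\nu\ne0$ be a weighting. There are $c,C,\lambda_0>0$, depending only on $\gamma$ and $\nu$, such that for $n^{-1/2}\le\lambda\le\lambda_0$,*
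$$c\,n^3\Lambda(L)\le q_\Omega(\nu)+C\Big(\|\Omega\|\lambda^3+\frac{N^4}{n\lambda}\Big).$$

**Definition IV.3 (General Position).** The curve is in *general position* if no subarc lies in a plane, no line meets it in more than four points, and a line meeting it in four points is tangent at none of them.

**Lemma IV.4 (Knot Obstruction).** *Let $\gamma$ be a knot.*

*(a) There are two nonzero weightings such that, for every skew form $\Omega$, at least one of them has $q_\Omega\le0$.*

*(b) If $\gamma$ is in general position, then for every skew form $\Omega\ne0$ some weighting has $q_\Omega<0$.*

*Proof.* Write $\Omega_{st}=\Omega(\Gamma(s),\Gamma(t))$. A weighting supported on three points $s<t<u$ has $q_\Omega=\nu_s\nu_t\Omega_{st}$, because $\nu_s\Gamma(s)+\nu_t\Gamma(t)$ is a multiple of $\Gamma(u)$.

(a) Theorem II.1 gives cyclically ordered parameters $s_1,\dots,s_4$ whose points lie on a line $\ell$, with
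$$\Gamma(s_i)=\Gamma_0+\xi_iw,\qquad\xi_1<\xi_3<\xi_2<\xi_4.$$
For $i<j<k$, the weights $(\xi_k-\xi_j,\ \xi_i-\xi_k,\ \xi_j-\xi_i)$ at $(s_i,s_j,s_k)$ form a weighting with
$$q_\Omega=(\xi_k-\xi_j)(\xi_i-\xi_k)(\xi_j-\xi_i)\,\Omega(\Gamma_0,w).$$
The product of differences is positive for $(1,2,3)$ and negative for $(1,2,4)$.

(b) Suppose that $\Omega\ne0$ and $q_\Omega\ge0$ on all weightings. By the computation in (a), the weighting $\nu$ on $(s_1,s_2,s_3)$ has $q_\Omega(\nu)=0$. Put $Y(t)=\sum_{s<t}\nu_s\Gamma(s)$. For every weighting $\nu'$, semidefiniteness gives
$$0=q_\Omega(\nu+\nu')-q_\Omega(\nu)-q_\Omega(\nu')=2\sum_t\nu'_t\,\Omega(Y(t),\Gamma(t)).$$
Hence $\Omega(Y(t),\Gamma(t))=\psi(\Gamma(t))$ for all $t$, for some linear functional $\psi$.

On each of the three arcs between $s_1,s_2,s_3$, the vector $Y$ is constant. No arc is planar, so $\Omega(Y,\cdot)=\psi$ on each of them. Taking differences gives $\Omega(\Gamma(s_i),\cdot)=0$ for $i=1,2,3$. Thus $\Omega_{st}=c_\Omega\det(\zeta(s),\zeta(t))$, where $c_\Omega\neq0$ and $\zeta$ is the projection of $\gamma$ along $\ell$, with $\ell$ mapped to the origin.

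For any $s<t<u$, the weights $(\Omega_{tu},\Omega_{us},\Omega_{st})$ annihilate $(\zeta(s),\zeta(t),\zeta(u))$. They can be completed to a weighting by adding weights at $s_1,s_2$, which do not affect $q_\Omega$. It follows that $\Omega_{st}\Omega_{tu}\Omega_{us}\ge0$.

By general position, $\zeta$ has exactly four zeros, and $\zeta'\neq0$ at each. So $\zeta=\varrho e^{i\vartheta}$, where $\vartheta$ is continuous and the real function $\varrho$ changes sign four times per period. Hence $\vartheta(1)-\vartheta(0)\in2\pi\mathbb Z$, and $\vartheta$ is nonconstant because $\gamma$ is not planar. By the preceding inequality and continuity,
$$c_\Omega\sin(\vartheta(t)-\vartheta(s))\sin(\vartheta(u)-\vartheta(t))\sin(\vartheta(s)-\vartheta(u))\ge0$$
for all cyclically ordered $s,t,u$.

If $\vartheta(1)=\vartheta(0)$, then $\vartheta$ passes through three distinct nearby values in both orders, and this product takes both signs. Otherwise $\vartheta$ sweeps at least $2\pi$. Triples of values with common difference $\pi/3$ and with common difference $2\pi/3$ then give opposite signs. Both cases are contradictions. ∎

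Petal curves meet their axis an odd number of times and so escape the last argument. The next lemma, also proved in the appendix, shows that they do admit faster controllers.

**Lemma IV.5 (Petal Controllers).** *If $\gamma$ is a petal curve, rescaled to length one and parametrized by arclength, then $\Lambda^*\gtrsim\varepsilon^{7/2}$.*

**Theorem IV.6 (Optimal Rates for Knots).** *In the spatial setting, let $2\le N\le n/10$. With constants depending on the curve:*

1. *every $C^3$ knot has $\Lambda^*\lesssim(N/n)^{7/2}$;*
2. *every nontrivial tame knot type contains a smooth curve with $\Lambda^*\asymp(N/n)^{7/2}$;*
3. *every $C^3$ knot in general position has $\Lambda^*\asymp(N/n)^4$.*

*Proof.* Since $\Lambda^*\le1$, for the upper bounds we may assume that $\varepsilon$ is small, and hence that $n$ is large.

Apply Lemma IV.2 with $\lambda=\varepsilon^{1/2}$ to a weighting from Lemma IV.4(a) that has $q_\Omega\le0$. Since $\|\Omega\|\lesssim n^3\varepsilon^2$, we obtain
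$$\Lambda(L)\lesssim\varepsilon^2\lambda^3+\varepsilon^4/\lambda=2\varepsilon^{7/2}.$$
This is claim 1. Claim 2 follows from it, Theorem II.2 and Lemma IV.5.

For claim 3, use Lemma IV.4(b) and compactness of the unit sphere of skew forms. They give $c_1>0$ and finitely many nonzero weightings such that, for each $\Omega$, one of them has $q_\Omega\le-c_1\|\Omega\|$. In Lemma IV.2, choose a constant $\lambda$ small enough that $C\lambda^3\le c_1$ for all of them. Then $\Lambda(L)\lesssim\varepsilon^4$, which matches (7). ∎

## V. Extensions

### A. Open Chains and Trees of Faces

If no link crosses some cut between robots $t$ and $t+1$, then $\Phi=0$, and (3) gives $\Lambda(L)\lesssim\varepsilon^4$. This holds even for the regular polygon.

For example, the $n$ vertices of an antiprism with unit edges, in zigzag order, satisfy Assumption 1. Any $n-2$ consecutive lateral triangles form a tree of faces spanning the vertices, as required in [1]. Their edges form an open chain with $N=2$. Every admissible controller on these edges therefore has rate $O(n^{-4})$.

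### B. Robustness

For disturbances of norm at most $\bar d$, the steady-state formation error is bounded in [1] by $\bar d/\Lambda(L)$. For symmetric $L$, a constant disturbance along a slowest eigenvector attains this value. The best worst-case error among symmetric admissible controllers is thus $\bar d/\Lambda^*$, so our theorems also give its order.

### C. Nonlinear Gradient Laws

Let $u=-\nabla V$, where $V$ is a sum of $C^2$ terms, each involving at most $N+1$ consecutive robots. Suppose that $V$ is minimized at all points of $\mathcal M$ near $p$. Its Hessian at $p$ then satisfies conditions 1–3 of Definition III.1. Hence the linearized convergence rate is at most $\|\nabla^2V(p)\|\Lambda^*$.

## VI. Conclusions

Among local non-expansive linear controllers, the contraction rate of symmetric cyclic pursuit on a regular polygon is optimal up to a constant. For planar rings with free orientation, that rate survives only within $O(N)$ robot spacings of a circle. For space curves with fixed orientation, it extends to an open set of curves but to no $C^3$ knot, and the best exponent in each knot type is $7/2$.

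Three questions remain open here: the optimal rate for a general unknotted curve, the rates for knots with corners, and the true convergence rates achievable with nonsymmetric or dynamic controllers.

## Appendix

### A. Proofs for Section III

Let $W$ be an interval of $m$ robots, $2\le m\le n/2$, and let $F\in\mathbb A$ have slope $a$. Then
$$\|F(p)\|_W^2\ge\frac{|a|^2}{2m}\sum_{j,k\in W}|p_j-p_k|^2,\qquad\max_{j\in W}|F(p_j)|\le\frac{\|F(p)\|_W}{\sqrt m}+m|a|.$$
By Assumption 1,
$$m^3|a|^2+m\max_{j\in W}|F(p_j)|^2\lesssim\|F(p)\|_W^2.\tag{11}$$
In particular, if $x$ agrees on two such intervals with elements of $\mathcal M$ whose slopes differ by $d$, then
$$\operatorname{dist}(x,\mathcal M)^2\gtrsim|d|^2m^3.\tag{12}$$

**Proof of Lemma III.2.** Denote the summand by $J_{jk}=-J_{kj}$. Since $L$ is self-adjoint and annihilates $F(p)$ and $G(p)$, we have $\sum_kJ_{jk}=0$. Passing from $t-1$ to $t$ changes the sum by $\sum_kJ_{tk}=0$. Self-adjointness also gives $\overline{\Phi(G,F)}=-\Phi(F,G)$.

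Let $I_t=[t-N,t+N]$. Submatrices of $L$ have norm at most one, so
$$|\Phi(G,F)|\le2\|G(p)\|_{I_t}\|F(p)\|_{I_t}.\tag{13}$$
The last claim follows from $\|F_t(p)\|_{I_t}\lesssim N^{3/2}$. ∎

**Proof of Lemma III.3.** Write $x=x^\mu$ and $H_j=\sum_{1\le t\le j}\mu_tF_t$. Since $\mu$ is balanced, $H_j$ extends periodically, and $x_j=H_j(p_j)=H_{j-1}(p_j)$. Define
$$f^t_j=\sum_{k>t,\ |k-j|\le N}L_{jk}F_t(p_k)\qquad(t-N<j\le t+N),$$
and set $f^t_j=0$ for the other robots. Then $\|f^t\|\lesssim N^{3/2}$. Using $LF_t(p)=0$ in the rows $j>t$ gives $\langle G(p),f^t\rangle=\Phi(G,F_t)$ for all $G\in\mathbb A$.

For $|k-j|\le N$,
$$x_k=H_{j-N-1}(p_k)+\sum_{j-N\le t<k}\mu_tF_t(p_k).$$
Applying row $j$ of $L$ shows that $Lx=\sum_t\mu_tf^t$. Therefore
$$\langle x,Lx\rangle=\sum_t\mu_t\Phi(H_t,F_t)+\sum_t\mu_t\langle x-H_t(p),f^t\rangle.$$
The first sum is $q(\mu)$. For $j\in I_t$ we have $|x_j-H_t(p_j)|\le N\sum_{s\in I_t}|\mu_s|$. The second sum thus has modulus at most $CN^3\sum_t\sum_{s\in I_t}|\mu_s||\mu_t|\lesssim N^4\|\mu\|^2$. This proves (2).

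For (3), take five blocks of $m=\lfloor n/10\rfloor$ robots, separated cyclically by gaps of at least $m$ robots. Since $\dim_{\mathbb F}\mathbb A\le4$, some nonzero balanced $\mu$ is constant on each block and zero elsewhere. Normalize it so that the largest block sum has modulus one. Then $\sum|\mu_t|\le5$ and $\|\mu\|^2\lesssim1/n$. Applying (12) to the two gaps beside that block gives $\operatorname{dist}(x^\mu,\mathcal M)^2\gtrsim n^3$. Now use (1) and (2). ∎

**Proof of Lemma III.4.** By (13), we may assume $n\ge50/\kappa$. Define the real function $h(w)=-i\Phi(z-w,z-w)$, and put
$$\sigma=-i\Phi(1,1),\qquad T=\max_t|\Phi(1,F_t)|\lesssim N^2,\qquad\eta=\max_t|h(p_t)|.$$
Since $\Phi(1,F_t)-\Phi(1,F_s)=i\sigma(p_s-p_t)$ and the ring has diameter $\gtrsim n$, we have $|\sigma|\lesssim T/n$. Expanding around $F_t$ then gives
$$|\Phi(F_s,F_{s'})-ih(p_t)|\lesssim Tl\quad\text{if }|s-t|,|s'-t|\le l\le n.\tag{14}$$

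*Step 1: $T\delta\le2\eta$.* The function $h$ is $\sigma|w|^2$ plus an affine function, and $|\nabla h(p_t)|=2|\Phi(1,F_t)|$.

If $\sigma\ne0$, write $h=\sigma|w-o|^2+\text{const}$. Let $r_+$ and $r_-$ be the largest and smallest distances from $o$ to the robots. Then $T=|\sigma|r_+$, and
$$2\eta\ge|\sigma|(r_+^2-r_-^2)\ge T\delta.$$
If $\sigma=0$ and $T>0$, the robots lie in a strip of width $\eta/T$. Sending $o$ to infinity perpendicularly to the strip gives $\delta\le\eta/T$. The case $T=0$ is trivial.

*Step 2: for every integer $1\le m\le\kappa n/50$,*
$$\eta\le C_1(Tm+N^4/m).\tag{15}$$
Relabel cyclically so that $\eta=|h(p_0)|$, and let $l=\lceil4m/\kappa\rceil\le n/10$. For $k=0,\dots,4$, let $z_k$ be the mean of $p$ over the block $\{kl+1,\dots,kl+m\}$. Then $\kappa l/2\le|z_{k+1}-z_k|\le l$. Set
$$(u_{-1},\dots,u_4)=(0,1,\pm i,0,w,0),\qquad w=-\frac{(z_1-z_0)\pm i(z_2-z_1)}{z_4-z_3}.$$
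Let $\mu$ equal $(u_k-u_{k-1})/m$ on block $k$ and vanish elsewhere. The choice of $w$ makes $\mu$ balanced. Also $\sum|\mu_t|\lesssim1$ and $\|\mu\|^2\lesssim1/m$.

The partial sums of $\mu$ trace the closed polygon with vertices $u_k$. The quantity $\operatorname{Im}\sum_{s\le t}\bar\mu_s\mu_t$ is twice its signed area, namely $\pm1$. By (2) and (14),
$$0\le\langle x^\mu,Lx^\mu\rangle\le\mp h(p_0)+C(Tm+N^4/m).$$
Choosing the sign proves (15).

*Step 3.* We may take $C_1\ge50/\kappa$. If $\delta\ge2C_1$, use $m=\lfloor\delta/(2C_1+2C_1)\rfloor$ whenever this is at least one, that is, whenever $\delta\ge4C_1$. Steps 1 and 2 then give $T\delta\le T\delta/2+2C_1N^4/m$, so $T\lesssim N^4/\delta^2$. If $\delta<4C_1$, then $N+\delta\asymp N$. Combining either case with $T\lesssim N^2$ gives
$$T\lesssim N^4/(N+\delta)^2.$$
Finally, (14) and (15) with $m=\lfloor\kappa n/50\rfloor$ give $|\Phi(F_s,F_t)|\lesssim Tn+N^4/n$. The claim follows. ∎

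**Proof of Lemma III.5.** Each $U_i$ spans at most $N$ steps, and each robot lies in at most three of these sets. So $B/3$ defines an admissible controller. Put
$$P_i=p_{t_i},\quad y_i=G_i(P_i),\quad d_i=a_i-a_{i-1},\quad\rho_i=(G_i-G_{i-1})(P_i).$$
Let $H$ be the best fit on $U_i$. Least-squares fitting is an orthogonal projection, so $\|(G_k-H)(p)\|_{W_k}^2\le B_i$ for $k=i-1,i$. Both windows contain $t_i$. By (11),
$$N^3|d_i|^2+N|\rho_i|^2\lesssim B_i,\qquad N^3|a_i|^2+N|y_i|^2\lesssim\|x\|_{W_i}^2.\tag{16}$$

We claim that for every $\alpha\in\mathbb F$,
$$\operatorname{dist}(x,\mathcal M)^2\lesssim n^2N\sum_i|a_i-\alpha|^2+\varepsilon^{-2}B.\tag{17}$$
Subtracting $\alpha p$ from $x$, we may take $\alpha=0$. Since $y_i-y_{i-1}=\rho_i+a_{i-1}(P_i-P_{i-1})$,
$$|y_i-y_0|^2\lesssim K\Big(B/N+N^2\sum_k|a_k|^2\Big).$$
Also $\|x-y_0\|_{W_i}^2\lesssim B_i+N^3|a_i|^2+N|y_i-y_0|^2$. Summing over $i$ and using $K\asymp1/\varepsilon$ proves (17).

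By (16), $|a_i-a_0|^2\lesssim KB/N^3$. Taking $\alpha=a_0$ in (17) gives $\operatorname{dist}(x,\mathcal M)^2\lesssim\varepsilon^{-4}B$. ∎

**Proof of Lemma III.6.** Let $a$ and $\beta$ be the periodic piecewise linear functions with values $a_i$ and $b_i^h/R$ at $\theta_{t_i}$. The left side of (5) is then exactly $A(x)$.

The interval $J_i=[\theta_{t_{i-1}},\theta_{t_i}]$ has length $\asymp\varepsilon$. Since $b_i-b_{i-1}=\rho_i-d_iP_i$, on this interval
$$a'=\frac{d_i}{|J_i|},\qquad v=\frac{\rho_i^h+d_i(Rre^{i\theta}-P_i^h)}{R|J_i|},\qquad|Rre^{i\theta}-P_i^h|\lesssim\Delta.$$
By (16), $\|v\|^2+\varepsilon^2\|a'\|^2\lesssim\Delta^2B/(nN^4)$. By (17), for every $\alpha$,
$$\|a-\alpha\|^2\gtrsim\varepsilon\sum_i|a_i-\alpha|^2\ge\frac{c}{n^3}\operatorname{dist}(x,\mathcal M)^2-\frac{CB}{nN^2}.$$
Thus (5) gives, for a constant $C_0\ge1$,
$$nA\ge\frac{c\chi}{n^2}\operatorname{dist}(x,\mathcal M)^2-\frac{C_0\Delta^2}{N^4}B.$$
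With this $C_0$ in (4), we obtain $Q\gtrsim\chi N^4n^{-2}\Delta^{-2}\operatorname{dist}(x,\mathcal M)^2$. Moreover, $Q$ vanishes on $\mathcal M$, and each of its terms involves only the robots of one $U_i$.

It remains to bound the norm. Substitute $b_i=y_i-a_iP_i$ into $A$. Omitting the superscript $h$,
$$R^2A=\sum_i\operatorname{Im}\Big[(R^2-|P_i|^2)\bar a_id_i+\bar y_id_iP_i+\bar a_i\bar P_i\rho_i-\bar y_i\rho_i\Big].$$
In the spatial setting the first term in the bracket is real and drops out. In the planar setting, $|R^2-|P_i|^2|\lesssim n\Delta$. In both cases $|P_i^h|\lesssim n$, so (16) yields $n|A|\lesssim\Delta N^{-3}\|x\|^2$. Hence $Q\lesssim(1+N/\Delta)\|x\|^2\lesssim\|x\|^2$. ∎

**Proof of Lemma III.7.** *The profile.* Put $\delta_1=\delta+1$, and choose the origin and $R$ so that $R\le|p_j|\le R+\delta_1$. The diameter is at least $\kappa n/3$, so $R\ge\kappa n/12$.

Radial projection onto the circle of radius $R$ does not increase distances between the robots. We can therefore choose arguments $\vartheta_j$ of $p_j$ with $R|\vartheta_{j+1}-\vartheta_j|\le2$ and $\vartheta_{j+n}=\vartheta_j+2\pi w$, where $w\in\mathbb Z$.

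Let $m=\lceil5\delta_1/\kappa\rceil\le n/2$. Then
$$R|\vartheta_{j+m}-\vartheta_j|\ge\kappa m-2\delta_1\ge3\kappa m/5\ge3.$$
The quantity $R(\vartheta_{j+m}-\vartheta_j)$ changes by at most $4$ when $j$ increases by one, so its sign is constant. Reverse the labels if necessary to make it positive. Then $w\ge1$ and $2\pi Rw\le2n$, so $R\asymp n$.

Suppose $w\ge2$. Some $j\in[0,n]$ has $R|\vartheta_j-\vartheta_0-2\pi|\le1$. For this $j$ we have $|p_j-p_0|\le3\delta_1$, while $|j|_n\ge\pi R-1/2$. Assumption 1 gives $\pi\kappa^2n/12\le3.5\,\delta_1$, contrary to $\delta_1\le\kappa^2n/20$. So $w=1$.

Set $\theta_j=m^{-1}\sum_{k=0}^{m-1}\vartheta_{j+k}$. Its increments lie in $[3\kappa/(5R),\,2/R]$, and $|p_j-Re^{i\theta_j}|\le\delta_1+2m\lesssim N+\delta$.

*Inequality (5).* Write $a=\sum\alpha_ke^{ik\theta}$, $\beta=\sum\beta_ke^{ik\theta}$ and $v=i\sum\hat v_ke^{i(k+1)\theta}$. Then $(k+1)\beta_{k+1}=\hat v_k-k\alpha_k$; in particular, $\alpha_{-1}=-\hat v_{-1}$. The left side of (5), divided by $2\pi$, is
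$$\sum_k\big(k|\alpha_k|^2-(k+1)|\beta_{k+1}|^2\big)=\sum_{k\ne-1}\frac{k}{k+1}|\alpha_k+\hat v_k|^2-\sum_k|\hat v_k|^2.$$
Since $k/(k+1)\ge1/2$ for $k\ne0,-1$, this is at least $\frac14\sum_{k\ne0}|\alpha_k|^2-\frac32\sum_k|\hat v_k|^2$. ∎

### B. Proofs for Section IV

**Proof of Lemma IV.2.** We spread each weight with a signed kernel whose leading self-interaction vanishes.

*The kernel.* Put $I(\varphi)=\iint\varphi(u)\varphi(u')|u-u'|\,du\,du'$. We need a smooth even $\varphi$, supported in $[-1,1]$, with
$$\int\varphi=1,\qquad\int u^2\varphi=0,\qquad I(\varphi)=0.\tag{18}$$
Let $\varphi_0$ be a smooth even probability density supported in $[-1,1]$. For $0<\sigma<1$, the function
$$\frac{\sigma^{-1}\varphi_0(u/\sigma)-\sigma^2\varphi_0(u)}{1-\sigma^2}$$
has the required moments. Its value of $I$ is $\sigma I(\varphi_0)+O(\sigma^2)$, which is positive for small $\sigma$. Adding a multiple of $\varphi_0''''$ preserves the moments, and $I(\varphi_0'''')=-2\int(\varphi_0''')^2<0$. The intermediate value theorem gives (18).

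*The balanced sequence.* List the support of $\nu$ as $s_1,s_2,\dots$, adding points of weight zero so that the vectors $\Gamma(s_i)$ span $\mathbb R^4$. Choose $\lambda_0$ so that their $2\lambda_0$-neighborhoods are disjoint, and cut the circle outside these neighborhoods. Let $m=n\lambda\ge1/\lambda$, and define
$$w^i_t=\frac1m\,\varphi\Big(\frac{t/n-s_i}{\lambda}\Big).$$
For a smooth compactly supported function, a Riemann sum of mesh $1/m$ has error $O(m^{-3})$. So (18) and Taylor's formula give
$$\sum_tw^i_t\,\Gamma(t/n)=\Gamma(s_i)+O(\lambda^3).$$
For small $\lambda_0$, there are therefore weights $\tilde\nu_i=\nu_{s_i}+O(\lambda^3)$ for which $\mu=\sum_i\tilde\nu_iw^i$ is exactly balanced. We have $\|\mu\|^2\lesssim1/(n\lambda)$. Applying (12) to the gaps beside a nonzero weight gives $\operatorname{dist}(x^\mu,\mathcal M)^2\gtrsim n^3$.

*The energy.* The terms of $q(\mu)$ that join different neighborhoods sum to $q_\Omega(\nu)+O(\|\Omega\|\lambda^3)$. Within one neighborhood, Taylor's formula and skew-symmetry give
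$$\Omega\big(\Gamma(s_i+\lambda u),\Gamma(s_i+\lambda u')\big)=\lambda(u'-u)\big(c_0+c_1\lambda(u+u')\big)+O(\|\Omega\|\lambda^3),$$
where $c_0=\Omega(\Gamma(s_i),\Gamma'(s_i))$ and $c_1=\frac12\Omega(\Gamma(s_i),\Gamma''(s_i))$. Up to $O(\|\Omega\|\lambda^3)$, this neighborhood thus contributes $\tilde\nu_i^2\lambda/2$ times a Riemann sum of mesh $1/m$ for
$$\iint\varphi(u)\varphi(u')|u-u'|\big(c_0+c_1\lambda(u+u')\big)\,du\,du'.$$
The integral vanishes, by (18) and evenness.

The Riemann sum has error $O(\|\Omega\|m^{-2})$. Indeed, the inner integrand is smooth except at the grid point $u=u'$, so the trapezoidal estimate applies, and the resulting outer integrand is smooth. Since $m^{-2}\le\lambda^2$, we conclude that
$$q(\mu)=q_\Omega(\nu)+O(\|\Omega\|\lambda^3).$$
The claim follows from (1) and (2). ∎

**Proof of Lemma IV.5.** The curve has a profile with $\Theta=\pi$, $R=n$, $\Delta=N$, and $r$ a constant multiple of $\cos k\theta$. By Lemma III.6, it suffices to prove (5) with $\chi=\varepsilon^{3/2}$.

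The functions $f,g$ in (8) change sign under $\theta\mapsto\theta+\pi$. Hence $g$ has only odd harmonics, and the first has been removed. It follows that $D(g,g)\gtrsim\|g\|^2+\|g'\|^2$, and so
$$\|f\|^2+\|g\|^2\lesssim D(g,g)+\|v\|^2.\tag{19}$$

Let $\alpha$ be the mean of $a$, and put $X(\theta)=\int_0^\theta(a-\alpha)$. Then $X$ is $\pi$-periodic and $\|X\|_\infty+\|X'\|\lesssim\|a-\alpha\|$. Put $S=r/(r^2+\varepsilon)$. Since $r$ has only simple zeros,
$$\|S\|_\infty+\|S'\|+\|(r^2+\varepsilon)^{-1}\|\lesssim\varepsilon^{-3/4}.$$
Using $1=rS+\varepsilon/(r^2+\varepsilon)$ and $ra'=v_1+g-f'$, we obtain
$$-\|a-\alpha\|^2=\int a'X=\int(v_1+g)SX+\int f\,(SX)'+\varepsilon\int\frac{a'X}{r^2+\varepsilon}.$$
There is no boundary term, because $fSX$ is $\pi$-periodic. The Cauchy–Schwarz inequality now gives
$$\|a-\alpha\|\lesssim\varepsilon^{-3/4}\big(\|v\|+\|f\|+\|g\|+\varepsilon\|a'\|\big).$$
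Squaring and applying (19) and (9) proves (5) with $\chi=\varepsilon^{3/2}$. ∎
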